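# Hiring from a Balanced Shortlist: A Counting Proof of the Parasurama–Ipeirotis Correlation Result

Claude

*Autonomous unpublished manuscript*

**Abstract**

Parasurama and Ipeirotis (2023) study a firm that shortlists equally many men and women from a mostly male pool and then lets an unbiased manager choose. Their main result is that a woman's chance of being hired falls as the manager's scores become more correlated with the screener's. They prove it for two finalists, one hire and a mixture dependency, by integrating to a closed form and differentiating. We prove it by comparing three fractions, with no densities, integrals or derivatives. In the same setting, the method also gives their results on pool size and screener bias. A separate coupling argument extends the main result to every balanced shortlist and every positive number of hires smaller than the shortlist, under both the mixture and the Gaussian copula. The original paper supports these cases by simulation.

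## 1 Introduction

Policies such as the Rooney Rule regulate who is interviewed but leave the final choice to the employer. Whether they change who is hired depends on how the two stages interact. If the manager ranks candidates exactly as the screener does, a candidate who needed the policy to reach the interview will not come first in it. If the manager's ranking is unrelated to the screener's, every finalist has the same chance.

Parasurama and Ipeirotis (2023), henceforth PI, show that the passage between these extremes is monotone. In their basic model, the best woman and the best man are shortlisted and one of them is hired. A mixture parameter $\theta$ measures how closely the manager follows the screener. Their main result (PI, Proposition 2) is that the probability of hiring the woman decreases in $\theta$.

Their proof derives the beta densities of the finalists' screening scores and the mixture densities of the manager's scores. It then evaluates a nested integral, differentiates the resulting rational function of three parameters, and states the sign of the derivative (PI, Lemmas 1 and 4 and Appendix A.1).

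We make two contributions. The first is a simpler proof. We condition on *how many* of the two screening scores the manager keeps. This removes $\theta$ from the problem and leaves three probabilities, each given by symmetry. With $a$ women and $b>a$ men, they are in decreasing order because $(a+1)(b+1)>a+b$. The complete argument is Lemma 1 and the proof of Proposition 1.

The second contribution concerns larger shortlists, several hires and the Gaussian copula, for which PI rely on simulation. We prove the correlation result in these cases too. The short proof does not depend on this extension.

Section 2 reviews earlier work and Section 3 sets out the model. Section 4 gives the results and Section 5 concludes. The extension is proved in Appendix A.

## 2 Related Work

The model and the statements of Propositions 1–3 are due to PI. Theirs is the only earlier proof we know for this model. Parasurama and Ipeirotis (2025) give an analogous statement for Gaussian scores and selection by thresholds. That is a different model, and we neither use nor reprove its result. Parasurama and Ipeirotis (2026) study how agreement between the stages affects the quality of those selected. Kleinberg and Raghavan (2018) use order statistics to analyze the Rooney Rule with a biased evaluator.

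The ingredients of the short proof are classical. The mixture is the "truth-or-noise" signal of Lewis and Sappington (1994). Lemma 1 is folklore. The last step of Proposition 1 is the quadratic case of the fact that a Bernstein polynomial with monotone coefficients is monotone.

The extension holds the noise fixed while varying its weight. For additive noise this is a familiar device; see Kleinberg and Raghavan (2021) for rankings, and Lagziel and Lehrer (2022) and Lu and Smits (2026) for related comparisons in threshold selection. Comparing signals through their quantiles goes back to Lehmann (1988). We apply these ideas to the mixture and combine them with a count of the gender assignments consistent with a shortlist.

## 3 Model

There are $n_a$ applicants, of whom $a=n_ap$ are women and $b=n_a(1-p)$ are men, with $1\le a<b$. Their screening scores are independent and uniform on $[0,1]$.

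In the first stage, the screener shortlists the top $k$ women and the top $k$ men, where $1\le k\le a$. This is the parity constraint. In the second stage, the manager scores these $2k$ finalists and hires the top $h$, where $1\le h<2k$.

We write $P(\theta)$ for the expected share of women among the hires. When $h=1$, it is the probability that a woman is hired.

### 3.1 Dependency between the Two Scores

Given the screening scores, the manager scores the finalists independently. For $\theta\in[0,1]$, a finalist with screening score $x$ is scored in one of two ways.

1. **Gaussian copula.** The score is $\Phi\big(\theta\,\Phi^{-1}(x)+\sqrt{1-\theta^2}\,Z\big)$, where $Z$ is a fresh standard normal variable and $\Phi$ is its distribution function.
2. **Mixture.** With probability $\theta$ the manager *keeps* the score $x$. Otherwise the manager replaces it with a fresh uniform draw.

The **basic model** is the mixture with $k=h=1$. The two manager scores are then independent and have the laws in PI's equations (4.7) and (4.8). This is exactly the model that PI solve analytically.

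## 4 Theoretical Results

### 4.1 A Baseline from Symmetry

**Lemma 1.** *Among $r+s$ independent uniform draws, the best of the first $r$ beats the best of the other $s$ with probability $r/(r+s)$.*

*Proof.* Each draw is equally likely to be the largest. □

In the basic model, a kept score is the best of $a$ draws for the woman and the best of $b$ draws for the man. A replaced score is the best of one draw. Lemma 1 therefore settles every comparison the manager can face.

### 4.2 Correlation between the Scores – $\theta$

**Proposition 1** (PI, Proposition 2). *In the basic model, the probability that a woman is hired is strictly decreasing in $\theta\in[0,1]$.*

*Proof.* Let $K$ be the number of kept scores, and let $P_j$ be the probability that the woman is hired given $K=j$. When $K=1$, the kept score is equally likely to be hers or his. By Lemma 1,

$$
\begin{aligned}
P_0&=\frac12,\\
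P_1&=\frac12\left(\frac{a}{a+1}+\frac1{b+1}\right)=\frac12-\frac{b-a}{2(a+1)(b+1)},\\
P_2&=\frac{a}{a+b}=\frac12-\frac{b-a}{2(a+b)}.
\end{aligned}
\tag{4.1}
$$

Since $b>a$ and $(a+1)(b+1)>a+b$, we have $P_0>P_1>P_2$. Hence

$$
P(\theta)=P_0-(P_0-P_1)\Pr(K\ge1)-(P_1-P_2)\Pr(K=2)
$$

is strictly decreasing, because $\Pr(K\ge1)=1-(1-\theta)^2$ and $\Pr(K=2)=\theta^2$ are strictly increasing. □

**Corollary.** *In the basic model, the parity constraint balances hiring at $\theta=0$ and has no effect on the probability of hiring a woman at $\theta=1$.*

*Proof.* We have $P(0)=P_0=1/2$ and $P(1)=P_2=p$. Without the constraint, all applicants are equally likely to be hired, so the probability is $p$. □

### 4.3 Size of the Applicant Pool

**Proposition 2** (PI, Proposition 3). *In the basic model with $p$ fixed, the probability that a woman is hired is strictly increasing in $n_a$ when $0<\theta<1$. It is constant when $\theta\in\{0,1\}$.*

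*Proof.* In (4.1), only $P_1$ depends on $n_a$, and its weight in $P(\theta)$ is $2\theta(1-\theta)$. We have

$$
P_1=\frac12-\frac{1-2p}{2D(n_a)},\qquad D(n)=np(1-p)+1+\frac1n.
$$

For $n>n_a$,

$$
D(n)-D(n_a)=(n-n_a)\Big(p(1-p)-\frac1{nn_a}\Big)>0,
$$

because $nn_ap(1-p)>ab\ge1$. □

### 4.4 A Biased Screener – $\delta$

Now let the manager keep the man's score with probability $\theta$ and the woman's with probability $\theta-\delta\in[0,1]$.

**Proposition 3** (PI, Proposition 4). *In this version of the basic model, with $\theta$ fixed, the probability that a woman is hired is strictly decreasing in $\delta$ when $a>1$. It is constant when $a=1$.*

*Proof.* Condition on whether the man's score is kept, so that it is the best of $s$ draws with $s\in\{1,b\}$. The woman wins with probability $a/(a+s)$ if her score is kept and $1/(1+s)$ if it is replaced. The first is larger when $a>1$, and they are equal when $a=1$. Raising $\delta$ moves weight from the first to the second. □

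*Remark.* PI's formulas also make sense for real $1\le a<b$, and so do these three proofs. Read "the best of $r$ draws" as a variable with distribution function $x^r$. Its negative logarithm is exponential with rate $r$, so Lemma 1 becomes the usual rule for which of two independent exponentials is smaller.

### 4.5 Larger Shortlists, Several Hires and the Gaussian Copula

**Proposition 4.** *Let $1\le k\le a<b$ and $1\le h<2k$ be integers. Under either dependency in Section 3.1, the expected share of women among the hires is strictly decreasing in $\theta\in[0,1]$.*

The proof, in Appendix A.1, looks at the finalists who outscore every rejected applicant at screening. Raising $\theta$ can only move offers toward this group, and its members are less likely to be women than the other finalists are.

PI also report simulations in support of the pool-size result for larger shortlists. That extension fails in general. Appendix A.2 gives a counterexample for the mixture with four finalists and small $\theta$.

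## 5 Discussion and Conclusion

In the basic model, each additional score that the manager takes over from the screener lowers the woman's chance, and a higher $\theta$ means that more scores are taken over. The same decomposition locates the effect of pool size, which matters only when exactly one score is kept.

The correlation result holds for larger shortlists under both dependencies. We have proved the pool-size and bias results only in the basic model. It would be useful to know for which larger shortlists a bigger pool helps.

## Appendix

## A Proofs

### A.1 Correlation with a General Shortlist

We first realize the manager's scores for all $\theta$ at once. Give finalist $i$, whose screening score is $x_i$, an independent uniform variable $U_i$. For the Gaussian copula, set

$$
H_i(\theta)=\Phi\big(\theta\,\Phi^{-1}(x_i)+\sqrt{1-\theta^2}\,\Phi^{-1}(U_i)\big).
$$

For the mixture, set $H_i(1)=x_i$ and

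$$
H_i(\theta)=\operatorname{median}\Big\{\frac{U_i-\theta}{1-\theta},\ x_i,\ \frac{U_i}{1-\theta}\Big\},\qquad \theta<1.
$$

This equals $x_i$ when $U_i$ lies in $[(1-\theta)x_i,\ (1-\theta)x_i+\theta]$, which has probability $\theta$. Elsewhere on $[0,1]$ it has density $1-\theta$. So it has the required law. For each fixed $\theta$, ties have probability zero, and we ignore them.

**Lemma 2.** *If $x_i>x_j$, $\theta<\theta'$ and $H_i(\theta')<H_j(\theta')$, then $H_i(\theta)<H_j(\theta)$.*

*Proof.* The hypotheses force $\theta'<1$. For the Gaussian copula, $H_i(t)<H_j(t)$ is equivalent to

$$
\frac{t}{\sqrt{1-t^2}}\big(\Phi^{-1}(x_i)-\Phi^{-1}(x_j)\big)<\Phi^{-1}(U_j)-\Phi^{-1}(U_i),
\tag{A.1}
$$

and the left side is strictly increasing in $t$.

For the mixture, either $H_i(\theta')<x_i$ or $H_j(\theta')>x_j$. The reflection $(x,U,H)\mapsto(1-x,1-U,1-H)$, with $i$ and $j$ exchanged, turns the second case into the first. So assume the first. For every finalist $\ell$,

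$$
G_\ell(t):=(1-t)H_\ell(t)=\operatorname{median}\{U_\ell-t,\ (1-t)x_\ell,\ U_\ell\}
$$

is nonincreasing in $t$ and at most $U_\ell$. The inequality $H_i(\theta')<x_i$ forces $G_i(\theta')=U_i$. Therefore

$$
G_i(\theta)\le U_i=G_i(\theta')<G_j(\theta')\le G_j(\theta).\qquad\square
$$

Next, generate the pool by drawing the screening scores and independently choosing a uniformly random set of $a$ applicants to be women. Let $\mathcal F$ record all screening scores and the set of finalists, but not the genders. Call the other applicants *rejected*. There is at least one, since $b>k$. Let $T$ be the set of finalists whose screening scores exceed those of all rejected applicants.

**Lemma 3.** *There are numbers $q$ and $c>0$, determined by $\mathcal F$, such that given $\mathcal F$, each finalist outside $T$ is a woman with probability $q$, and each finalist in $T$ is a woman with probability $q-c$.*

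*Proof.* Let $R$ consist of the best rejected applicant and all rejected applicants who outscore the lowest finalist. A gender assignment produces the given shortlist if and only if:

1. the shortlist has $k$ members of each gender;
2. all members of $R$ have the same gender; and
3. the $k$ finalists of that gender lie in $T$.

For necessity, a rejected applicant who outscores the lowest finalist must differ from that finalist in gender. Either every member of $R$ does so, or $R$ has one member. This gives condition 2. Finalists who share the gender of the best rejected applicant must outscore that applicant, which gives condition 3.

For sufficiency, the finalists of $R$'s gender outscore all rejected applicants. Rejected applicants of the other gender lie outside $R$, and hence below all finalists.

Given $\mathcal F$, all these assignments are equally likely. Let $m$ be the number of rejected applicants outside $R$. The numbers of assignments with $R$ male and with $R$ female are, respectively,

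$$
\binom{|T|}{k}\binom{m}{a-k}\qquad\text{and}\qquad\binom{|T|}{k}\binom{m}{b-k}.
$$

They are not both zero. Since $a-k<b-k$ and $(a-k)+(b-k)>m$, the number $a-k$ is strictly closer to $m/2$ than $b-k$ is. So the first count is larger, and $R$ is male with probability $q>1/2$.

A finalist outside $T$ is a woman exactly when $R$ is male. Given the gender of $R$, a finalist in $T$ shares it with probability $k/|T|$. Such a finalist is therefore a woman with probability

$$
q\Big(1-\frac{k}{|T|}\Big)+(1-q)\frac{k}{|T|}=q-c,\qquad c=(2q-1)\frac{k}{|T|}>0.\qquad\square
$$

*Proof of Proposition 4.* Let $N(\theta)$ be the number of hires from $T$. Given $\mathcal F$, the hires depend only on the variables $U_i$, which are independent of the genders. Lemma 3 gives

$$
hP(\theta)=E\big[hq-cN(\theta)\big].
\tag{A.2}
$$

Fix $\theta<\theta'$. If $N(\theta')<N(\theta)$, then some $i\in T$ is hired at $\theta$ but not at $\theta'$, and some finalist $j\notin T$ is hired at $\theta'$ but not at $\theta$. Since $x_i>x_j$, this contradicts Lemma 2. Thus $N(\theta')\ge N(\theta)$ almost surely, and $P$ is nonincreasing.

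For strictness, it now suffices to take $\theta'<1$ and show that $N(\theta')>N(\theta)$ with positive probability. With positive probability some finalist lies outside $T$, as happens when the top $k+1$ applicants are men. Condition on such an $\mathcal F$. Pick $i\in T$, a finalist $j\notin T$, and numbers $t\in(\theta,\theta')$ and $y\in(x_j,x_i)$. Choose $U_i,U_j\in(0,1)$ so that $H_i(t)=H_j(t)=y$.

Then $i$ is strictly below $j$ at $\theta$ and strictly above $j$ at $\theta'$. For the Gaussian copula this follows from (A.1). For the mixture, $H_i$ rises through $y$ toward $x_i$, while $H_j$ falls through $y$ toward $x_j$.

Take $h-1$ of the other $2k-2$ variables $U_\ell$ close to $1$ and the rest close to $0$. At both $\theta$ and $\theta'$, the corresponding scores are close to $1$ and $0$. So $i$ and $j$ compete for the last offer, and $N(\theta')=N(\theta)+1$. By continuity this holds on an open set of vectors $(U_\ell)$. Equation (A.2) now gives $P(\theta')<P(\theta)$. □

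### A.2 Pool Size with Four Finalists

Take the mixture with $k=2$ and $h=1$. The top two of $r$ uniform draws have densities $rx^{r-1}$ and $r(r-1)x^{r-2}(1-x)$. The expected sum of their cubes is therefore

$$
w(r)=\frac{r}{r+3}+\frac{r(r-1)}{(r+2)(r+3)}.
$$

Suppose exactly one score $x$ is kept. Its owner wins with probability $x^3$, and otherwise the other three finalists are equally likely to win. So a woman is hired with probability $\frac13+\frac23x^3$ if the owner is a woman, and $\frac23-\frac23x^3$ if the owner is a man. Summing over the four possible owners,

$$
\begin{aligned}
P(\theta)&=\tfrac12(1-\theta)^4+\theta(1-\theta)^3\Big[2-\tfrac23\big(w(b)-w(a)\big)\Big]+O(\theta^2)\\
&=\tfrac12-\tfrac23\big(w(b)-w(a)\big)\theta+O(\theta^2).
\end{aligned}
$$

We have $w(2)=\frac12$, $w(4)=\frac67$, $w(3)=\frac7{10}$ and $w(6)=\frac{13}{12}$. The coefficient of $\theta$ is $-\frac{150}{630}$ for $(a,b)=(2,4)$ and $-\frac{161}{630}$ for $(a,b)=(3,6)$. Thus, for $p=1/3$ and all sufficiently small $\theta>0$, enlarging the pool from six to nine lowers the probability that a woman is hired.

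## References

Kleinberg, Jon and Manish Raghavan (2018). "Selection Problems in the Presence of Implicit Bias". arXiv: 1801.03533.

Kleinberg, Jon and Manish Raghavan (2021). "Algorithmic Monoculture and Social Welfare". In: *Proceedings of the National Academy of Sciences* 118.22.

Lagziel, David and Ehud Lehrer (2022). "Screening Dominance: A Comparison of Noisy Signals". In: *American Economic Journal: Microeconomics* 14.4, pp. 1–24.

Lehmann, Erich L. (1988). "Comparing Location Experiments". In: *Annals of Statistics* 16.2, pp. 521–533.

Lewis, Tracy R. and David E. M. Sappington (1994). "Supplying Information to Facilitate Price Discrimination". In: *International Economic Review* 35.2, pp. 309–327.

Lu, Ye and Joeri Smits (2026). "Decision Noise in Threshold Selection". arXiv: 2610.11089.

Parasurama, Prasanna and Panos Ipeirotis (2023). "Hiring with Algorithmic Fairness Constraints: Theory and Empirics". Working paper, New York University, March 23, 2023.

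Parasurama, Prasanna and Panos Ipeirotis (2025). "Algorithmic Hiring and Diversity: Reducing Human-Algorithm Similarity for Better Outcomes". arXiv: 2505.14388.

Parasurama, Prasanna and Panos Ipeirotis (2026). "The Agreement Trap in Human-AI Decision-Making". arXiv: 2612.17588.
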